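# Digital Clocks for Turn-Based Probabilistic Real-Time Games: An Exact Structural Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The digital clocks method analyses a real-time model by allowing only delays that are multiples of a fixed step. For games it can return wrong values, even when all clock constraints are closed. We ask which patterns of clock use make it right. The *timing skeleton* of a turn-based probabilistic timed game with bounded delays records who waits, which clocks each player tests and in which direction, and where clocks are reset. It forgets constants, probabilities and untimed decisions. From a skeleton we compute, in polynomial time, a number $N^*\in\{1,2,\dots,\infty\}$ such that step $1/N$ preserves the reachability value of every game on the skeleton if and only if $N\ge N^*$. The same computation decides whether a single game on the skeleton defeats every step. If none does, digital values converge for all its stopping games. For step 1, we also characterise the skeletons that preserve the optimal expectation of every non-decreasing function of the accumulated price, which gives a sufficient condition for expected price. We apply the results to scheduling games and acknowledgement protocols.

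## 1 Introduction

Discretising time is one of the simplest ways to verify a real-time system. It turns a timed model into a finite one, to which ordinary model checkers apply. For timed automata with closed constraints, integer delays preserve reachability [10]. For closed probabilistic timed automata, they preserve optimal reachability probabilities and expected prices [13]. These results are convenient because their hypothesis can be checked by looking at the model, and it survives any change to constants or discrete logic.

Kwiatkowska, Norman and Parker [12] introduced turn-based probabilistic timed games (TPTGs) and stated that closed constraints suffice for these too. Their Theorems 1 and 2 do not hold in that generality (Examples 1 and 3 below). Their argument digitises a pair of strategies, so the digital strategy of each player depends on the strategy of the other. Yet the method is right for many games, including, as we show, much of what is computed in their case studies.

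In this paper, we determine what must replace closedness. We fix the way a model uses its clocks, which we call its *timing skeleton*, and let constants, probabilities and untimed decisions vary. We then ask which resolutions are exact for all the resulting games. For probabilistic reachability, every skeleton falls into exactly one of three cases.

1. There is a finite $N^*$ such that step $1/N$ is exact for all games on the skeleton precisely when $N\ge N^*$.
2. No step is exact for all games, but digital values converge to the dense-time value for every stopping game.
3. There is one acyclic game whose digital value is wrong by 1 at every step.

The case and the number $N^*$ are computable in polynomial time, although $N^*$ can be exponential. The criterion concerns all games on a skeleton, so a particular game may still be exact below $N^*$.

The proof uses a small calculus that tracks how far discretisation moves a threshold on the difference of two clocks. We show that these shifts account for every discrepancy between time domains, and that each derivable shift is realised by a game.

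**Related Work.** The closest result is due to Jensen, Larsen and Srba [11]. For timed-arc Petri net games, they show that closed guards do not make discrete and continuous time agree, and that the two do agree for safety when the controller is urgent. So the failure of closedness in games is known. Our contribution is a necessary and sufficient structural condition, of which the one-player reachability results [10,13] and an analogue of the urgent-controller result are special cases.

For individual timed automata, the existence of a step preserving the untimed language is studied in [3] and shown decidable in [1]. Control with an unknown sampling rate is undecidable [6]. Non-integer optimal delays in priced games appear in [5], and expected-time games are solved by a region-based abstraction in [7].

We use several standard ideas: backward propagation of guards [4], alternating simulation [2], and distinguishing tests in the style of Hennessy and Milner [9]. The gap between eliminating a real and an integer variable is familiar from the Omega test [14].

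## 2 Background

**Time domains and clocks.** A *time domain* $\mathbb T$ is either $\mathbb R$, with *step* $\iota=0$, or $\frac1N\mathbb Z$ for an integer $N\ge1$, with step $\iota=1/N$. Delays and clock values are non-negative elements of $\mathbb T$.

Let $\mathcal X$ be a finite set of clocks and $\mathcal X_0=\mathcal X\cup\{0\}$. Every valuation $v$ is extended by $v(0)=0$. The valuation $v+t$ adds $t$ to each clock of $\mathcal X$, and $\mathbf 0$ is the zero valuation.

The symbol $\succ$ stands for $\ge$ (*weak*) or $>$ (*strict*), and $\bar\succ$ is the other of the two. An atomic constraint is written $x-y\succ c$, where $c\in\mathbb Z$ and exactly one of $x,y\in\mathcal X_0$ is $0$. This covers lower and upper bounds on a clock. The constraint is *closed* if $\succ$ is weak. Its negation is $y-x\mathrel{\bar\succ}-c$.

**Games.** In a TPTG [12], the owner of the current location chooses a delay that respects the location's invariant, and an action whose guard holds after the delay. A probability distribution then selects the clocks to reset and the next location. In an *urgent* location no time passes. As in [12], we assume that every other location bounds the delay through its invariant.

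We fix a coalition, called player 1, and call the remaining players player 2. We use deterministic history-dependent strategies, as is customary for turn-based games.

## 3 Timing Skeletons

It is convenient to split the moves of a TPTG into elementary instructions.

**Definition 1 (Skeleton).** A *skeleton* $K$ is a finite directed multigraph whose vertices are called *modes*, with an initial mode $\bar m$. Each edge carries one instruction:

- $\mathsf{reset}(X)$, where $X\subseteq\mathcal X$;
- $\mathsf{test}_i(x,y,\succ)$, where $i\in\{1,2\}$ and exactly one of $x,y\in\mathcal X_0$ is $0$;
- $\mathsf{wait}_i(w)$, where $i\in\{1,2\}$ and $w\in\mathcal X$.

**Definition 2 (Game on a skeleton).** A *game $G$ on $K$* has finitely many locations, each assigned a mode. The initial location has mode $\bar m$. There are three kinds of location.

- A *terminal* location is a target or a sink.
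- A *branching* location has successors of its own mode. One is selected, in zero time, by player 1, by player 2 or by a probability distribution.
- A *timing* location of mode $m$ executes an edge $m\to m'$ of $K$ and has one successor, of mode $m'$.

A reset sets the clocks in $X$ to zero. A test location has a constant $c\in\mathbb Z$, and player $i$ is *disqualified* unless $v(x)-v(y)\succ c$. A wait location has a bound $C\in\mathbb Z$, and player $i$ chooses a *legal* delay, that is, a $t\in\mathbb T$ with $t\ge0$ and $v(w)+t\le C$. If there is none, player $i$ is disqualified.

A play ends at a terminal location or a disqualification. Player 1 *wins* if a target is reached or player 2 is disqualified. Starting from $\mathbf 0$, let
$$\mathrm{val}_{\mathbb T}(G)=\sup_{\sigma_1}\inf_{\sigma_2}\ \mathrm{Prob}^{\sigma_1,\sigma_2}(\text{player 1 wins}).$$
We write $\mathrm{val}$ when $\mathbb T=\mathbb R$ and $\mathrm{val}_N$ when $\mathbb T=\frac1N\mathbb Z$. The digital clocks semantics of [12] is the case $N=1$, since capping clocks above the largest constant does not affect values.

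Every deadlock-free TPTG becomes a game on a skeleton of linear size, with the same values. A move is replaced by a choice of action, a wait (omitted if the location is urgent), the owner's tests for the guard and the rest of the invariant, a random branch and a reset.

Conversely, an acyclic game on a skeleton can be written as a TPTG with urgent locations. Tests and wait bounds become guards, invariants are chosen loose, and disqualification becomes an unguarded action that concedes.

**Example 1.** Player 2 waits for a time $s$, subject to $x\le1$. Player 1 then either takes the test $x\le0$, which leads to a target, or resets $y$ and waits for a time $t$, subject to $x\le2$. In the second case, player 2 must pass one of the tests $x\le1$ and $y\ge1$, both of which lead to a sink.

Player 1 wins if $s=0$, and otherwise needs $1-s<t<1$. Hence $\mathrm{val}=1$. With step $1/N$, player 2 chooses $s=1/N$, so $\mathrm{val}_N=0$ for every $N$. All constraints are closed. With a third clock to enforce urgency, the game satisfies Assumption 1 of [12].

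## 4 Correctness of the Digital Clocks Semantics

We fix a skeleton $K$. We first present the calculus, then prove it sound and complete, and finally derive the criterion.

**Judgements.** A *judgement* has the form $m\vdash(x,y,\succ,e)$, where $x,y\in\mathcal X_0$ are its *indices* and $e\in\mathbb Z$ is its *shift*. For each $c\in\mathbb Z$, it has an associated *condition* on valuations in a domain of step $\iota$:
$$v(x)-v(y)\ \succ\ c+e\iota .$$
Intuitively, such a condition can decide whether player 1 wins from mode $m$.

**Definition 3 (Shift calculus).** Each edge $m\to m'$ contributes the following rules.

**(R1)** The instruction $\mathsf{test}_1(x,y,\succ)$ gives $m\vdash(x,y,\succ,0)$. The instruction $\mathsf{test}_2(x,y,\succ)$ gives $m\vdash(y,x,\bar\succ,0)$.

**(R2)** A judgement at $m'$ is carried back to $m$:

- unchanged, across a test;
- with each index in $X$ replaced by $0$, across $\mathsf{reset}(X)$;
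- unchanged, across a wait, provided that both indices are clocks or both are $0$.

**(R3)** Suppose the instruction is $\mathsf{wait}_i(w)$. Each $m'\vdash(x,0,\succ,e)$ with $x\in\mathcal X$ gives a *left premise* $(x,\succ,e)$. Each $m'\vdash(0,y,\succ,e)$ with $y\in\mathcal X$ gives a *right premise* $(y,\succ,e)$. There are also two *built-in* premises:

- for $i=1$, the left premise $(0,\ge,0)$ and the right premise $(w,\ge,0)$;
- for $i=2$, the left premise $(w,>,0)$ and the right premise $(0,>,0)$.

A left premise $(x,\succ_1,e_1)$ and a right premise $(y,\succ_2,e_2)$ give $m\vdash(x,y,\succ,e_1+e_2+s)$, where $(\succ,s)$ is as follows.

| $\succ_1,\succ_2$ | $i=1$ | $i=2$ |
|---|---|---|
| both weak | $(\ge,0)$ | $(\ge,-1)$ |
| one of each | $(>,0)$ | $(\ge,0)$ |
| both strict | $(>,+1)$ | $(>,0)$ |

From now on, "judgement" means derivable judgement. A *root judgement* is one at $\bar m$.

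For premises as in (R3), constants $c_1,c_2\in\mathbb Z$ and a valuation $v$, define
$$L(t):\ v(x)+t\succ_1c_1+e_1\iota,\qquad R(t):\ -v(y)-t\succ_2c_2+e_2\iota .$$
For a premise that comes from a judgement at $m'$, this is the condition of that judgement at $v+t$. The built-in premises describe legality for a bound $C$:

- for $i=1$, with $c_1=0$ and $c_2=-C$, the delay is legal exactly when both hold;
- for $i=2$, with $c_1=C$ and $c_2=0$, the delay is legal exactly when both fail.

**Lemma 1.** *In any time domain, the condition of the conclusion of (R3), with constant $c_1+c_2$, is equivalent to $\exists t\,(L(t)\wedge R(t))$ if $i=1$, and to $\forall t\,(L(t)\vee R(t))$ if $i=2$. Here $t$ ranges over all of $\mathbb T$, including negative values.*

*Proof.* Put $p=v(x)-c_1-e_1\iota$ and $q=-v(y)-c_2-e_2\iota$, which lie in $\mathbb T$. Then $L(t)$ says $t\succ_1-p$, and $R(t)$ says $q\succ_2t$. The condition of the conclusion says $p+q\succ s\iota$.

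An interval from $-p$ to $q$ meets $\mathbb T$ exactly when $p+q\ge0$ if it is closed, $p+q>0$ if it is half-open, and $p+q>\iota$ if it is open. This gives the column $i=1$. Applying it to $\neg L$ and $\neg R$, and negating, gives the column $i=2$. ∎

**Soundness.** Fix two time domains $\mathbb T$ and $\mathbb T'$. For valuations $v$ in $\mathbb T$ and $v'$ in $\mathbb T'$, write $v\preceq_m v'$ if every condition of every judgement at $m$ that holds at $v$ also holds at $v'$. Each side is evaluated with its own step.

**Lemma 2.** *Consider a location executing $\mathsf{wait}_i(w)$ from $m$ to $m'$, and let $v\preceq_mv'$. If $i=1$, then for every legal delay $t$ at $v$ there is a legal delay $t'$ at $v'$ with $v+t\preceq_{m'}v'+t'$. If $i=2$, then for every legal $t'$ at $v'$ there is a legal $t$ at $v$ with the same property.*

*Proof.* Conditions of judgements carried by (R2) are unaffected by a delay. Every other judgement at $m'$ gives a left or a right premise.

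Let $i=1$. Collect all conditions $L$ and $R$, over all premises and constants, that hold at $(v,t)$. They include the two that express legality. It suffices to satisfy all of them at $(v',t')$ for one $t'$.

Take one collected $L$ and one collected $R$. By Lemma 1, the condition of their conclusion holds at $v$, and therefore at $v'$. By Lemma 1 again, some $t'\in\mathbb T'$ satisfies both.

As constraints on $t'$, the $L$'s are upward half-lines and the $R$'s are downward half-lines. Their endpoints lie in $\frac1N\mathbb Z$ if $\mathbb T'=\frac1N\mathbb Z$, and in finitely many translates of $\mathbb Z$ if $\mathbb T'=\mathbb R$. Every $L$ meets a fixed $R$, so the endpoints of the $L$'s are bounded above. Hence some $L$ is contained in all the others. Likewise, some $R$ is contained in all the others. Any $t'$ common to these two is as required.

Let $i=2$. Collect the conditions that fail at $(v',t')$, which again include the two that express legality. For each collected pair $L,R$, the condition of the conclusion fails at $v'$, and therefore at $v$. So some $t\in\mathbb T$ falsifies both. The same half-line argument gives one $t$ that falsifies all collected conditions. This delay is legal, and every condition true at $(v,t)$ is true at $(v',t')$. ∎

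**Proposition 1.** *If $\mathbf 0\preceq_{\bar m}\mathbf 0$, then $\mathrm{val}_{\mathbb T}(G)\le\mathrm{val}_{\mathbb T'}(G)$ for every game $G$ on $K$.*

*Proof.* We run a $\mathbb T$-play and a $\mathbb T'$-play through the same locations, maintaining $v\preceq_mv'$. Player 1's choices are made in the first play and player 2's in the second. Branching choices are copied, random outcomes are shared, and delays are matched using a fixed selection from Lemma 2.

Resets and tests preserve the relation by (R2). By (R1), a test that player 1 passes in the first play is passed in the second. Also by (R1), a test that player 2 passes in the second play is passed in the first.

The plays therefore stay together unless player 1 is disqualified in the first or player 2 in the second. If that happens, the other play continues arbitrarily. In all cases, if player 1 wins the first play, then player 1 wins the second.

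Given a strategy $\sigma_1$ in $\mathbb T$, player 1 can reconstruct the first play from the second. This defines a strategy $\sigma_1'$ in $\mathbb T'$ that depends only on $\sigma_1$. Likewise, a strategy $\sigma_2'$ in $\mathbb T'$ defines a strategy $\sigma_2$ in $\mathbb T$. The coupled plays are the outcomes of $(\sigma_1,\sigma_2)$ and $(\sigma_1',\sigma_2')$, so the winning probability of the first profile is at most that of the second. Take the infimum over $\sigma_2'$ and then the supremum over $\sigma_1$. ∎

**Completeness.** Every derivation can be turned into a game, and the same game works in every time domain.

**Proposition 2.** *For every judgement $m\vdash(x,y,\succ,e)$ and all $c\in\mathbb Z$ and $D\in\mathbb N$, there is an acyclic game without random branching, built from $K$ and starting in mode $m$, with the following property. In every time domain, and from every valuation $v$ with all clocks at most $D$, player 1 can force a win if $v(x)-v(y)\succ c+e\iota$, and player 2 can prevent it otherwise.*

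*Proof.* We use induction on the derivation.

*Rule (R1).* For a test of player 1, use the constant $c$ and continue to a target. For a test of player 2, use the constant $-c$ and continue to a sink.

*Rule (R2).* Execute the edge and continue with the game for the premise and the same $c$. A test gets the constant $-D-1$, so it is always passed. A wait gets the bound $D$. Then the zero delay is legal, the condition is unaffected by the delay, and we apply induction with the bound $2D$. A reset transforms the condition exactly as the rule does.

*Rule (R3).* We choose constants with $c_1+c_2=c$ and a bound $C$. Player $i$ waits with bound $C$, and then the opponent chooses between two games $G_1$ and $G_2$. If the left premise is not built in, $G_1$ is given by induction for its judgement, the constant $c_1$ and the bound $D+|C|$. The game $G_2$ is obtained from the right premise and $c_2$ in the same way. For a built-in premise we use a target if $i=1$ and a sink if $i=2$.

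Suppose $i=1$.

- Set $c_1=0$ if the left premise is built in, and $c_1=D+|e_1|$ otherwise. This determines $c_2$.
- Set $C=-c_2$ if the right premise is built in, and $C=D+|c_2|+|e_2|$ otherwise.

Built-in conditions hold for every legal delay. So player 1 can win exactly when some legal $t$ satisfies $L(t)\wedge R(t)$. Since $\iota\le1$ and clocks lie in $[0,D]$, our choices ensure that $L(t)$ implies $t\ge0$, and that $R(t)$ implies $v(w)+t\le C$. The word "legal" can therefore be dropped, and Lemma 1 gives the claim.

Suppose $i=2$.

- Set $c_2=0$ if the right premise is built in, and $c_2=-D-|e_2|$ otherwise. This determines $c_1$.
- Set $C=c_1$ if the left premise is built in, and $C=D+|c_1|+|e_1|$ otherwise.

Built-in conditions fail for every legal delay. So player 1 can win exactly when every legal $t$ satisfies $L(t)\vee R(t)$, including when no delay is legal. Our choices ensure that $t<0$ implies $R(t)$, and that $v(w)+t>C$ implies $L(t)$. Again "legal" can be dropped, and Lemma 1 applies. ∎

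**Theorem 1.** *For any two time domains, $\mathrm{val}_{\mathbb T}(G)\le\mathrm{val}_{\mathbb T'}(G)$ holds for all games $G$ on $K$ if and only if*
$$0\succ c+e\iota\quad\Longrightarrow\quad 0\succ c+e\iota'$$
*for every root judgement $(x,y,\succ,e)$ and every $c\in\mathbb Z$.*

*Proof.* The displayed condition says $\mathbf 0\preceq_{\bar m}\mathbf 0$, so it is sufficient by Proposition 1. If it fails, Proposition 2 with $D=0$ gives a game with value 1 in $\mathbb T$ and value 0 in $\mathbb T'$. ∎

**The resolution of a skeleton.** We now specialise Theorem 1 to the comparison of digital and dense time.

**Definition 4.** The skeleton $K$ is *obstructed* if it has a weak root judgement with positive shift or a strict root judgement with negative shift. In that case $N^*(K)=\infty$. Otherwise
$$N^*(K)=1+\sup\{|e| : e\text{ is the shift of a root judgement}\},$$
where $\sup\emptyset=0$.

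Let $\eta_n(G)$ be the supremum, over dense-time strategy profiles, of the probability of making more than $n$ visits to wait locations. We call $G$ *stopping* if $\eta_n(G)\to0$.

**Theorem 2.** *Let $K$ be a skeleton.*

*(a) We have $\mathrm{val}_N(G)=\mathrm{val}(G)$ for all games $G$ on $K$ if and only if $N\ge N^*(K)$. If $N<N^*(K)$, some acyclic game on $K$ without random branching has $|\mathrm{val}_N-\mathrm{val}|=1$.*

*(b) If $K$ is obstructed, one such game serves for all $N$.*

*(c) If $K$ is not obstructed, then $|\mathrm{val}_N(G)-\mathrm{val}(G)|\le\eta_n(G)$ for all games $G$ on $K$ and all $N\ge2^n$. In particular, $\mathrm{val}_N(G)\to\mathrm{val}(G)$ if $G$ is stopping.*

*(d) One can decide whether $K$ is obstructed, and compute $N^*(K)$, in time polynomial in the size of $K$.*

*Proof.* (a) By Theorem 1, applied in both directions, equality for all games means that
$$0\succ c\iff0\succ c+e/N\qquad\text{for all }c\in\mathbb Z\tag{1}$$
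holds for every root judgement. For a weak judgement, (1) says $-N<e\le0$. For a strict one, it says $0\le e<N$. These inequalities hold for all root judgements exactly when $N\ge N^*(K)$. If (1) fails, Proposition 2 supplies the game.

(b) An obstructing judgement violates (1) at $c=0$ for every $N$, and the game of Proposition 2 does not depend on $N$.

(c) The *depth* of a derivation is the largest number of wait edges along one of its branches. By induction, a derivation of depth at most $n$ has $|e|\le2^n-1$. So (1) holds for all root judgements of depth at most $n$.

Let $\preceq^j$ be defined like $\preceq$, using only derivations of depth at most $j$. For $j\ge1$, the proof of Lemma 2 turns $\preceq^j_m$ into $\preceq^{j-1}_{m'}$. The other steps of Proposition 1 preserve $\preceq^j$. Hence, in either direction, the coupling can be maintained until the $(n+1)$th visit to a wait location. One of the coupled plays is a dense-time play, so this visit has probability at most $\eta_n(G)$.

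(d) See Appendix A. ∎

Thus integer clocks are exact on a skeleton precisely when all its root shifts are zero. Moreover, if a resolution is exact on a skeleton, so is every larger one, even when it is not a multiple of the first.

**Example 2.** All three cases of the introduction occur with two clocks and closed tests.

In Example 1, the tests of player 2 give $(x,0,>,0)$ and $(0,y,>,0)$. Player 1's wait combines them into $(x,y,>,1)$, which the reset turns into $(x,0,>,1)$. Player 1's test gives $(0,x,\ge,0)$. Player 2's wait then produces the obstruction $(x,x,\ge,1)$.

Next, consider $n$ waits of player 1, where consecutive waits are separated by two parallel edges, one resetting $x$ and one resetting $y$. After the last wait come the same two tests of player 2. A judgement $(x,y,>,e)$ before one wait gives $(x,y,>,2e+1)$ before the previous one. So the root has shift $2^n-1$, the largest possible at this depth. By the table, a skeleton in which only one player waits is never obstructed. Hence $N^*=2^n$.

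Closing this chain into a loop gives an unobstructed skeleton with $N^*=\infty$.

**Prices.** A *priced skeleton* may also have edges $\mathsf{pay}(x)$ for $x\in\mathcal X$. A location executing such an edge has a rate $r\in\mathbb N$ and adds $r\cdot v(x)$ to the price. Any location may also add a constant in $\mathbb N$. The price of a play is the total, except that it is $0$ if player 1 is disqualified and $\infty$ if player 2 is. The location prices of [12] are obtained by resetting a fresh clock before each wait and paying it afterwards.

A *utility* is a non-decreasing function $f:[0,\infty]\to[0,\infty]$. The *$f$-value* of a game is $\sup_{\sigma_1}\inf_{\sigma_2}\mathbb E[f(\text{price})]$. Let $K^\succ$ be obtained from $K$ by replacing every $\mathsf{pay}(x)$ with $\mathsf{test}_1(x,0,\succ)$.

**Theorem 3.** *For a priced skeleton $K$, the following are equivalent.*

*(i) For every game on $K$ and every utility $f$, the $f$-values in $\mathbb R$ and $\mathbb Z$ agree.*

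*(ii) No root shift of $K^>$ is positive, and no root shift of $K^\ge$ is negative.*

*Condition (ii) is decidable in polynomial time, and it implies that integer clocks preserve expected price.*

*Proof.* Assume (ii). For $\mathbb T=\mathbb R$ and $\mathbb T'=\mathbb Z$, we have $\mathbf 0\preceq_{\bar m}\mathbf 0$ in $K^>$. Run the coupling of Proposition 1. It passes through payments by (R2). At a payment, (R1) gives $v(x)>c\Rightarrow v'(x)>c$ for all $c\in\mathbb Z$. Taking $c=v'(x)$ shows that $v(x)\le v'(x)$.

For $\mathbb T=\mathbb Z$ and $\mathbb T'=\mathbb R$ we use $K^\ge$. Now $v(x)\ge c\Rightarrow v'(x)\ge c$, and taking $c=v(x)$ again gives $v(x)\le v'(x)$.

In both couplings, the price of the first play is therefore at most that of the second. Since $f$ is non-decreasing, (i) follows.

Suppose that (ii) fails for $K^\succ$. Proposition 2 gives a game on $K^\succ$ with different winners in $\mathbb R$ and $\mathbb Z$. In this game, each test that comes from a payment is either always passed, or is a test $x\succ c$ followed by a target. Let $M\ge1$ exceed all these constants $c$.

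Replace each test of the first kind by a payment of rate 0. Replace each test of the second kind by a payment of rate 1, followed by a terminal location of price $M-c$. Give the remaining targets price $M+1$, and set all other prices to 0. A play was won by player 1 exactly when its new price is $\succ M$. The indicator of this property is a utility that violates (i).

The complexity bound follows from Appendix A. ∎

The implication from (ii) to (i) is unaffected if all infinite plays are given price $\infty$. With this convention, expected time to a target is modelled by paying, on arrival, a clock that is never reset.

## 5 Case Studies

We apply the criterion to the two kinds of model considered in [12]. Call $\ge$ *native* to player 1 and $>$ native to player 2, and call the other relation *foreign*. We use three facts from Definition 3:

- a player's closed tests and built-in premises are native to that player;
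- at that player's waits, two native premises give a native conclusion;
- at that player's waits, $s\ne0$ only if both premises are foreign.

**Acknowledgement protocols.** Suppose the parties take turns, each bounding its own delay with a clock $x$, while a second clock $T$ measures longer periods.

**Proposition 3.** *Let $\mathcal X=\{x,T\}$. Suppose that, along every path of $K$, the clock $x$ is reset between any two waits, and every test on $x$ is closed and belongs to the player who waited last. Then $N^*(K)\le2$, however $T$ is tested or reset.*

*If, in addition, all waits are bounded through $x$, and the judgements given by (R1) mention $T$ only as first index or only as second index, then all shifts are zero.*

*Proof.* Consider a premise at a wait. If its index is $0$, it is built in. If its index is $x$, it is built in or comes from a test of the waiting player, because $x$ is reset before the next wait. So every foreign premise has index $T$.

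By induction, judgements with distinct indices have shift zero. Judgements with equal indices keep equal indices and never give premises. Hence every non-zero shift is $+1$ on a strict judgement or $-1$ on a weak one, and $N^*(K)\le2$.

For the second claim, no rule moves $T$ from one side of a judgement to the other. So two foreign premises never meet. ∎

The honest non-repudiation protocol described in [12] has this form, since each party constrains only the length of its own delay. A deadline, or a final payment of $T$, uses $T$ on one side only. By Theorems 2 and 3, integer clocks are exact for its time-bounded probabilities and expected times, for every coalition.

The bound 2 is attained when both sides are used. Let player 2 wait subject to $T\le1$, and then let player 1 choose between the tests $T\le0$ and $T\ge1$, each leading to a target. Then $\mathrm{val}_1=1$ and $\mathrm{val}=0$.

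**Processor task scheduling.** In the scheduling game of [12], the environment chooses all delays, and the scheduler makes instantaneous decisions without clock guards.

**Proposition 4.** *If all waits and tests belong to one player and all tests are closed, then $N^*(K)=1$. Theorem 3(ii) also holds if one adds payments of a clock $T$ that is never reset.*

*Proof.* Without payments, all judgements are native to the waiting player, so all shifts are zero.

With payments, we claim that every foreign judgement of $K^\succ$ has first index $T$. This holds for (R1) and is preserved by (R2). A right premise comes from a judgement with first index $0$, or is built in, so by induction it is native. A foreign conclusion of (R3) therefore has a foreign left premise, whose index is $T$. This proves the claim. Since right premises are always native, all shifts are zero. ∎

This justifies the use of integer clocks for the expected completion times in [12]. It does not extend to energy, where the price rate changes along a play.

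**Example 3.** The environment, as player 1, waits for a time $t$ at rate 1, subject to $x\le1$. The scheduler then either pays 1 and stops, or lets the environment wait again at rate 2, still subject to $x\le1$. The value is
$$\max_t\ \big(t+\min\{1,\,2(1-t)\}\big).$$
This is $3/2$ in dense time and $1$ with integer clocks. So the structure of a scheduling game does not by itself certify its digital energy values. We make no claim about the particular numbers reported in [12].

## 6 Conclusions

We have determined, for every timing skeleton, exactly which resolutions preserve the reachability values of all games on it. The test runs in polynomial time and does not construct the state space, so a model checker could run it before applying digital clocks. When the test fails, a derivation yields a game that exhibits the error.

Two questions remain. Theorem 3 is an equivalence for all non-decreasing utilities, but for expected price alone we have shown only sufficiency. We have also not characterised the skeletons on which digital values converge for all games, including those that are not stopping.

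## A Proofs from Section 4

*Proof (of Theorem 2(d)).* We use a Bellman–Ford iteration of the kind applied to integer equation systems in [8].

The *class* of a judgement $m\vdash(x,y,\succ,e)$ is $(m,x,y,\succ)$. If $K$ has $k$ modes, there are $q=2k|\mathcal X_0|^2$ classes. It suffices to compute the supremum and infimum of the shifts in each class. We treat the supremum. The infimum is obtained by negating every $s$ in the table.

Whether a rule applies, the class of its conclusion and its contribution $s$ depend only on the classes of its premises. The shift of a derivation is the sum of these contributions.

Suppose a class occurs twice on a branch of a derivation. The part between the two occurrences, including its side branches, can be removed or repeated. If its total contribution is positive, repeating it makes the shift of the conclusion unbounded. Otherwise, removing it does not decrease the shift. Hence every finite supremum is attained by a derivation of height at most $q$.

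Start with the value $-\infty$ for every class. In each round, apply all rules to the current values, ignoring those with a premise at $-\infty$, and keep the maximum for each class. After $q$ rounds, every class with a finite supremum has its final value.

Continue the iteration, but now replace any value that increases by $+\infty$. This is correct, because that class cannot have a finite supremum. Each further round either makes a new class infinite or changes nothing, so the iteration stops within $q+1$ further rounds.

The final values never exceed the true suprema. They are also closed under the rules, so they bound every derivable shift. Hence they equal the suprema. All finite values have $O(q)$ bits, and each round applies polynomially many rules. ∎
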